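# Exact Rosenthal constants for $n$ summands and for random permutations: two finite versions of the Bell function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $n$ and every real $p\ge2$ we find the largest $p$-th moment of a sum of $n$ independent non-negative random variables, given the sum of their means and the sum of their $p$-th moments. It is attained by a multiple of a binomial variable.

We also find the best constant, uniform in $n$, in Rosenthal's inequality for $\sum_i x_{i,\pi(i)}$, where $(x_{il})$ is a non-negative $n\times n$ matrix and $\pi$ is a uniform random permutation. It equals $2$ for $1<p\le2$. For $p\ge2$ it is the $p$-th moment of the number of fixed points of a random permutation of $\lceil p\rceil$ objects. This is the Bell number when $p$ is an integer, and it strictly exceeds the Bell function otherwise. The same constant is best for $\lceil p\rceil$-wise independent non-negative summands.

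For independent symmetric summands we solve the fixed-$n$ problem when $p=4$ or $p\ge6$. We show that the corresponding formula fails for $n=2$ and $p$ slightly above $4$.

## 1. Definitions. Known results. Statement of the problem.

**Definition 1.1.** The *Bell function* is

$$B(p,\beta)=e^{-\beta}\sum_{l=0}^\infty \frac{l^p\beta^l}{l!},\qquad B(p)=B(p,1). \tag{1.1}$$

It is the $p$-th moment of the Poisson law with mean $\beta$. For integer $p$, $B(p)$ is the Bell number. Non-asymptotic estimates are given by Berend and Tassa [2], Ostrovsky and Sirota [14], and Ahle [1].

Let $p>1$ and let $\eta_1,\dots,\eta_n$ be non-negative random variables. Put

$$S=\sum_i\eta_i,\quad a_i=\mathbf E\eta_i,\quad b_i=\mathbf E\eta_i^p,\quad a=\sum_i a_i,\quad b=\sum_i b_i,$$

and assume $0<b<\infty$. Define $c$ and $\beta$ by

$$\beta c=a,\qquad \beta c^p=b. \tag{1.2}$$

Jensen's inequality gives $\beta\le n$. For independent summands and $p\ge2$, Schechtman [16] proved that, with $a,b$ fixed,

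$$\sup_n\ \sup_{\eta_1,\dots,\eta_n}\mathbf ES^p=c^pB(p,\beta). \tag{1.3}$$

Accordingly, the best constant in Rosenthal's inequality

$$\mathbf ES^p\le K\max(a^p,b) \tag{1.4}$$

for independent summands is $B(p)$ if $p\ge2$. It is $2$ if $1<p\le2$; see [10], [16]. The order of growth was found earlier in [11]. Exact bounds for symmetric summands are in [4], [9], [18], and for centered summands in [15], [19].

These results leave two questions.

The first concerns the number of summands. Formula (1.3) is a supremum over $n$. For fixed $n$, the extremal laws are known when every pair $(a_i,b_i)$ is prescribed separately [10], [16]. Binomial bounds are known when the summands have a common upper bound [7], [8], [2]. To our knowledge, the best way to distribute given totals $a,b$ among $n$ unbounded summands has not been determined.

The second concerns independence. By Shao's comparison theorem [17], the constant $B(p)$ remains valid under negative association. This does not cover limited independence. Nor does it cover Hoeffding's combinatorial sums $\sum_i x_{i,\pi(i)}$ [6], whose terms can be positively correlated. Averages over permutations, and constants of order $p/\ln p$, are studied in [13], [12]. We know of no exact constant for these sums.

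**Definition 1.2.** Let $\mathrm{Bin}(n,q)$ be a binomial variable, and let $F_n$ be the number of fixed points of a uniform random permutation of $n$ objects. For $p\ge2$ put

$$B_n(p,\beta)=\mathbf E\,\mathrm{Bin}(n,\beta/n)^p,\qquad C(p)=\mathbf EF_{\lceil p\rceil}^{\,p}. \tag{1.5}$$

For $1<p<2$ put $C(p)=2$.

**The purpose of this paper is to show that these two finite versions of the Bell function answer the two questions exactly.**

Theorem 3.1 removes the supremum over $n$ from (1.3), for all $n$ and all real $p\ge2$: the answer is $c^pB_n(p,\beta)$. Theorem 5.1 shows that, for all real $p>1$, $C(p)$ is the best constant in (1.4), uniformly in $n$, for three classes of non-negative summands. These are the combinatorial sums, the $\lceil p\rceil$-wise independent summands, and the negatively upper orthant dependent summands. Theorem 6.1 solves the fixed-$n$ problem for independent symmetric summands when $p=4$ or $p\ge6$.

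The reduction of a single summand to a two- or three-point law is known [4], [10], [16], [18]. Averaging parameters in pairs is classical, cf. [7]. The new ingredients are Lemma 2.3, which compares two summands living on different scales, and the treatment of the fractional part of $p$ in Section 4.

We use the following notation:

- $(x)_j=x(x-1)\cdots(x-j+1)$ and $x_I=\prod_{i\in I}x_i$;
- $c_i=(b_i/a_i)^{1/(p-1)}$;
- $U,U_1,U_2,\dots$ are independent uniform variables on $[0,1]$, independent of everything else.

A summand that vanishes identically can be replaced by a small constant (in Section 6, by a small multiple of a random sign), after which one passes to the limit. So we assume $a_i>0$ in the proofs of upper bounds.

## 2. General approach. One summand, two summands, averaging.

In this section $p\ge2$.

**A. One summand.**

**Lemma 2.1.** *Let $\xi\ge0$, $\mathbf E\xi^{p-1}=\gamma^{p-1}$, $r,u\ge0$ and $0\le s\le p-1$. Then $\mathbf E(r+u\xi)^s\le(r+u\gamma)^s$.*

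**Proof.** For $s>0$, the inequalities of Lyapunov and Minkowski give $\|r+u\xi\|_s\le\|r+u\xi\|_{p-1}\le r+u\gamma$. ∎

Taking for $\xi$ the size-biased version of $\eta_i$, we obtain

$$\mathbf E\big[\eta_i(r+u\eta_i)^s\big]\le a_i(r+uc_i)^s. \tag{2.1}$$

Next, let $0<w<1$, $c_1,c_2>0$ and

$$\bar c^{\,p-1}=wc_1^{p-1}+(1-w)c_2^{p-1}. \tag{2.2}$$

Taking a two-valued $\xi$, we obtain

$$w(r+uc_1)^s+(1-w)(r+uc_2)^s\le(r+u\bar c)^s. \tag{2.3}$$

**B. Two summands.**

Put $\delta=2w-1$, so that $4w(1-w)=1-\delta^2$. Write

$$M_\theta=\Big(\frac{c_1^\theta+c_2^\theta}{2}\Big)^{1/\theta},\qquad L_t=\Big(\frac{(1+\delta)^t+(1-\delta)^t}{2}\Big)^{1/t}.$$

**Lemma 2.2.** *Let $0<\theta<\rho$, $t=\theta/(\rho-\theta)$, $s\ge0$ and $\gamma^\rho\ge wc_1^\rho+(1-w)c_2^\rho$. Then*

$$\big[(1-\delta^2)(M_\theta/\gamma)^s\big]^\rho\le(1-\delta^2)^{\rho-s}L_t^s. \tag{2.4}$$

**Proof.** Let $x_1=1+\delta$ and $x_2=1-\delta$. Apply Hölder's inequality to the average of the two numbers $c_i^\theta=(x_ic_i^\rho)^{\theta/\rho}x_i^{-\theta/\rho}$. It gives

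$$(M_\theta/\gamma)^\rho\le\Big(\frac{x_1^{-t}+x_2^{-t}}2\Big)^{1/t}=\frac{L_t}{1-\delta^2},$$

and (2.4) follows. ∎

**Lemma 2.3.** *Assume (2.2). For $r\ge0$ and $0\le s\le p-2$,*

$$4w(1-w)\,\mathbf E(r+U_1c_1+U_2c_2)^s\le\mathbf E\big(r+(U_1+U_2)\bar c\big)^s. \tag{2.5}$$

**Proof.** We may assume $s>0$ and $c_1\ne c_2$. Put

$$M=\|Uc_1+(1-U)c_2\|_{\max(s,1)},\qquad V=U_1+U_2.$$

Given $V$, the ratio $U_1/V$ is uniform on a subinterval of $[0,1]$ centered at $1/2$. We claim that

$$\mathbf E\big[(r+U_1c_1+U_2c_2)^s\mid V\big]\le(r+VM)^s.$$

For $s\le1$ this is Jensen's inequality. For $s\ge1$ it follows from Minkowski's inequality, because the average of a convex function over an interval with fixed center increases with the length of the interval.

Since $r+VM\le\max(1,M/\bar c)(r+V\bar c)$, it remains to prove that

$$4w(1-w)M^s\le\bar c^{\,s}. \tag{2.6}$$

Note that $\bar c^{\,s+1}\ge wc_1^{s+1}+(1-w)c_2^{s+1}$, because $s+1\le p-1$.

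*Case $s\le1$.* Here $M=M_1$. Apply Lemma 2.2 with $\theta=1$, $\rho=s+1$ and $t=1/s$. From $1\pm\delta\le e^{\pm\delta}$ we get

$$L_t^s\le\cosh(\delta/s)^{s^2}\le e^{\delta^2/2}.$$

So the right side of (2.4) is at most $(1-\delta^2)e^{\delta^2/2}\le1$.

*Case $s>1$.* Put $g(x)=xc_1^{s+1}+(1-x)c_2^{s+1}$ and $\nu=s/(s+1)$. Direct integration gives

$$M^{-s}=\frac{(s+1)(c_1-c_2)}{c_1^{s+1}-c_2^{s+1}}=\int_0^1g(x)^{-\nu}\,dx.$$

Split the integral at $w$ and use Jensen's inequality on each part:

$$M^{-s}\ge wg_1^{-\nu}+(1-w)g_2^{-\nu},\qquad g_1=g\Big(\frac w2\Big),\quad g_2=g\Big(\frac{1+w}2\Big).$$

Since $g$ is affine, $(1-w)g_1+wg_2=g(w)$. By concavity,

$$(1-w)g_1^\nu+wg_2^\nu\le g(w)^\nu\le\bar c^{\,s}.$$

Multiply the last two inequalities and apply the Cauchy–Schwarz inequality. This gives $M^{-s}\bar c^{\,s}\ge\big(2\sqrt{w(1-w)}\big)^2$, which is (2.6). ∎

**C. Averaging.**

**Lemma 2.4.** *Let $K\subset\mathbb R^2$ be convex and let $\Phi:K^n\to\mathbb R$ be continuous. Suppose that $\Phi$ does not decrease when any two of its arguments are both replaced by their midpoint. Then $\Phi(z_1,\dots,z_n)\le\Phi(\bar z,\dots,\bar z)$, where $\bar z=n^{-1}\sum z_i$.*

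**Proof.** Maximize $\Phi$ over the compact set of $n$-tuples that lie in the convex hull of $z_1,\dots,z_n$ and have mean $\bar z$. Among the maximizers choose one with the least sum of squared norms. Its entries are all equal, since otherwise averaging two of them would reduce that sum. ∎

We shall take $z_i=(a_i,b_i)$. Replacing $z_1,z_2$ by their midpoint replaces both $c_1$ and $c_2$ by the number $\bar c$ of (2.2), with $w=a_1/(a_1+a_2)$. Moreover,

$$a_1a_2=4w(1-w)\Big(\frac{a_1+a_2}2\Big)^2. \tag{2.7}$$

## 3. Main result. The case of $n$ independent summands.

**Theorem 3.1.** *Let $n\ge1$ and $p\ge2$, and let $\eta_1,\dots,\eta_n$ be independent and non-negative. For all $r\ge0$ and $2\le q\le p$,*

$$\mathbf E(r+S)^q\le\mathbf E\big(r+c\,\mathrm{Bin}(n,\beta/n)\big)^q. \tag{3.1}$$

*Equality holds if each $\eta_i$ equals $c$ with probability $\beta/n$ and $0$ otherwise. In particular, for fixed $n,a,b$,*

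$$\max\mathbf ES^p=c^pB_n(p,\beta).$$

**Proof.** For $y\ge0$, inequality (2.1) gives

$$\mathbf E(y+\eta_i)^q=y^q+q\,\mathbf E\big[\eta_i(y+U\eta_i)^{q-1}\big]\le y^q+qa_i\,\mathbf E(y+Uc_i)^{q-1}.$$

The right side equals $\mathbf E(y+c_i\xi_i)^q$, where $\xi_i$ is a Bernoulli variable with mean $a_i/c_i\le1$. Replacing the summands one at a time, we get

$$\mathbf E(r+S)^q\le\Phi:=\mathbf E\Big(r+\sum_ic_i\xi_i\Big)^q,$$

with independent $\xi_i$. The quantity $\Phi$ is a continuous function of the points $(a_i,b_i)$ of the convex set $\{(x,y):x>0,\ y\ge x^p\}$.

Condition on all summands but the first two, and put $y=r+\sum_{i>2}c_i\xi_i$. Then

$$\mathbf E(y+c_1\xi_1+c_2\xi_2)^q=y^q+q\sum_{i=1}^2a_i\mathbf E(y+Uc_i)^{q-1}+(q)_2\,a_1a_2\,\mathbf E(y+U_1c_1+U_2c_2)^{q-2}.$$

Replace $(a_1,b_1)$ and $(a_2,b_2)$ by their midpoint. The middle term does not decrease, by (2.3). The last term does not decrease, by (2.7) and Lemma 2.3. Now Lemma 2.4 yields (3.1). The statement about equality is immediate from (1.2). ∎

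**Corollary 3.2.** *For $n$ independent non-negative summands and $p\ge2$, the best constant in (1.4) is $B_n(p,1)$.*

**Proof.** If $\beta\le1$, then

$$c^pB_n(p,\beta)=b\,\mathbf E\big(1+\mathrm{Bin}(n-1,\beta/n)\big)^{p-1}\le b\,B_n(p,1).$$

If $\beta\ge1$, keep each success of $\mathrm{Bin}(n,\beta/n)$ independently with probability $1/\beta$. The conditional Jensen inequality gives $\beta^{-p}B_n(p,\beta)\le B_n(p,1)$, that is, $c^pB_n(p,\beta)\le a^pB_n(p,1)$. Equality holds for $\beta=1$. ∎

**Remark 3.3.** For $1<p<2$ the fixed-$n$ problem is easier, and the supremum is $b+a^p(1-n^{1-p})$.

Indeed, $(\sum x_i)^p-\sum x_i^p$ is concave in each variable. Hence

$$\mathbf ES^p-b\le a^p-\sum a_i^p\le a^p(1-n^{1-p}).$$

The bound is approached by identically distributed summands $u+h\xi_i$, where $\xi_i$ is Bernoulli with mean $\varepsilon\to0$ and $u,h\ge0$ are chosen to match $a,b$. For them $nu\to a$, $n\varepsilon h^p\to b-n^{1-p}a^p$, and $\mathbf ES^p\ge(nu)^p+n\varepsilon h^p$.

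## 4. Main result. The case of dependent summands. Upper bounds.

Put $m=\lceil p\rceil$, $k=\lfloor p\rfloor$ and $s=p-k$. We replace independence by the following condition.

**Definition 4.1.** The summands satisfy *condition* (D) if, for every $I\subset\{1,\dots,n\}$ with $j=|I|\le m$ and all $t_i\ge0$,

$$\mathbf P(\eta_i>t_i,\ i\in I)\le\kappa_j\prod_{i\in I}\mathbf P(\eta_i>t_i),\qquad\kappa_j=\frac{n^j}{(n)_j}. \tag{4.1}$$

Let $f(x)=x^p$, and write $f[z_0,\dots,z_j]$ for its divided differences. We use the Hermite–Genocchi formula [3]:

$$f[z_0,\dots,z_j]=\int_{1\ge t_1\ge\dots\ge t_j\ge0}f^{(j)}\Big(z_0+\sum_{l=1}^jt_l(z_l-z_{l-1})\Big)dt. \tag{4.2}$$

When $z_0=0$ and $j>p$ we use it only for distinct increasing nodes. It then follows by shifting the nodes and using monotone convergence.

Put $V_j=U_1+\dots+U_j$ and $W_j=\min(U_1,\dots,U_j)$. The Stirling numbers of real order are

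$$\sigma(p,j)=f[0,1,\dots,j]=\binom pj\mathbf EV_j^{p-j}.$$

They are positive for $1\le j\le m$.

Newton's interpolation formula gives $l^p=\sum_{j=1}^n\sigma(p,j)(l)_j$ for $l=0,1,\dots,n$. Also $\mathbf E(F_n)_j=1$ for $j\le n$. Therefore

$$\mathbf EF_n^p=\sum_{j=1}^n\sigma(p,j),\qquad C(p)=\sum_{j=1}^m\sigma(p,j)\quad(p\ge2). \tag{4.3}$$

For $p\ge2$ define

$$D(p,\beta)=\sum_{j=1}^{k-1}\sigma(p,j)\beta^j+\beta^k\binom pk\mathbf E(V_k+\beta W_k)^s. \tag{4.4}$$

For integer $p$ this is the Bell polynomial $B(p,\beta)$. For every $p\ge2$, formula (4.2) gives

$$\binom pk\mathbf E(V_k+W_k)^s=f[0,\dots,k-1,k+1]=\sigma(p,k)+\sigma(p,k+1).$$

Since $\sigma(p,p+1)=0$ for integer $p$, it follows that $D(p,1)=C(p)$.

**Theorem 4.2.** *Let the non-negative variables $\eta_1,\dots,\eta_n$ satisfy (D).*

1. *If $1<p\le2$, then $\mathbf ES^p\le a^p+b$.*
2. *If $p\ge2$, then $\mathbf ES^p\le c^pD(p,\beta)$. In particular, Schechtman's bound $c^pB(p,\beta)$ remains valid for integer $p$.*
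3. *If $p\ge2$ and $n\le p$, then $\mathbf ES^p\le c^p\sum_{j=1}^n\sigma(p,j)\beta^j$.*

*Consequently, $\mathbf ES^p\le C(p)\max(a^p,b)$ for every $p>1$.*

We first record how (D) is used. Let $\eta_i^*$ be independent variables with the same laws as the $\eta_i$. Suppose that $g(x)$ is the integral of a non-negative function over the box $\prod_{i\in I}[0,x_i]$, where $|I|=j\le m$. Then Fubini's theorem gives

$$\mathbf Eg(\eta)\le\kappa_j\,\mathbf Eg(\eta^*). \tag{4.5}$$

This applies to $x_I$ and to $x_ix_I$ with $i\in I$. For $j\le p$ it also applies to

$$G_I(x)=(p)_j\,x_I\,\mathbf E\Big(\sum_{i\in I}U_ix_i\Big)^{p-j},$$

which is the integral of $f^{(j)}(\sum t_i)$ over the box.

We shall also use Maclaurin's inequality: the average of the products over all $j$-subsets of a family of non-negative numbers is at most the $j$-th power of their mean. Together with (4.5), it gives

$$\mathbf E\sum_{|I|=j}\eta_I\le\kappa_j\binom nj\Big(\frac an\Big)^j=\frac{a^j}{j!}\qquad(1\le j\le\min(m,n)). \tag{4.6}$$

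**Lemma 4.3.** *Let $x_1,\dots,x_n\ge0$, and let $l$ be an integer with $1\le l\le\min(n,p)$. Then*

$$\Big(\sum_ix_i\Big)^p=\sum_{1\le|I|<l}G_I(x)+(p)_l\sum_{|I|=l}x_I\,\mathbf E\Big(\sum_{i\in I}U_ix_i+\min_{i\in I}U_i\cdot\sum_{i\notin I}x_i\Big)^{p-l}. \tag{4.7}$$

**Proof.** Put $y=\sum x_i$. For a sequence of distinct indices $i_1,i_2,\dots$, put $y_j=x_{i_1}+\dots+x_{i_j}$. We have $f(y)=\sum_{i_1}x_{i_1}f[0,y]$, and

$$f[0,y_1,\dots,y_{j-1},y]=f[0,y_1,\dots,y_j]+(y-y_j)\,f[0,y_1,\dots,y_j,y].$$

Here $y-y_j$ is the sum of $x_{i_{j+1}}$ over the indices not yet used. By induction,

$$f(y)=\sum_{j<l}\ \sum_{i_1,\dots,i_j}x_{i_1}\cdots x_{i_j}f[0,y_1,\dots,y_j]+\sum_{i_1,\dots,i_l}x_{i_1}\cdots x_{i_l}f[0,y_1,\dots,y_{l-1},y],$$

where the indices in each term are distinct. Apply (4.2) and sum over the orderings of each set $I$. The corresponding simplices tile the unit cube, which gives (4.7). ∎

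**Lemma 4.4.** *Assume (D) and $p\ge2$. For $1\le j\le\min(n,p)$,*

$$\mathbf E\sum_{|I|=j}G_I(\eta)\le c^p\sigma(p,j)\beta^j.$$

**Proof.** Apply (4.5), and then (2.1) in each variable. The left side is at most $\kappa_j(p)_j\Phi$, where

$$\Phi=\sum_{|I|=j}a_I\,\mathbf E\Big(\sum_{i\in I}U_ic_i\Big)^{p-j}.$$

Replace $(a_1,b_1)$ and $(a_2,b_2)$ by their midpoint. The sets $I$ fall into three groups:

- Those containing neither index are unaffected.
- Those containing exactly one of the indices come in pairs, whose contribution does not decrease by (2.3).
- Those containing both indices occur only if $j\ge2$, and their contribution does not decrease by (2.7) and Lemma 2.3.

Lemma 2.4 gives $\Phi\le\binom nj(a/n)^jc^{p-j}\mathbf EV_j^{p-j}$. Finally, $a^jc^{p-j}=c^p\beta^j$. ∎

For non-integer $p$, the last sum in (4.7) requires one more inequality.

**Lemma 4.5.** *Let $p=k+s$ with $k\ge2$ and $0<s<1$, and let $n\ge k+1$. Let $\alpha_i,\gamma_i>0$ satisfy $\sum\alpha_i=\sum\alpha_i\gamma_i^{p-1}=n$. Put*

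$$A_0=\binom nk^{-1}\sum_{|I|=k}\alpha_I,\qquad A_1=\binom nk^{-1}\sum_{|I|=k}\alpha_I\cdot\frac1k\sum_{i\in I}\gamma_i.$$

*Then $A_0\le1$ and $A_0^{1-s}A_1^s\le1$.*

**Proof.** Let $\mathbf E_\mu$ denote the average over $i$ with weights $\alpha_i/n$. Put

$$z_i=\frac{n-\alpha_i}{n-1},\qquad\rho=\frac{p-1}{p-2}.$$

Single out one index $i\in I$ and apply Maclaurin's inequality to the remaining ones. Then use Hölder's inequality and $\mathbf E_\mu\gamma^{p-1}=1$. We obtain

$$A_0\le\mathbf E_\mu z^{k-1},\qquad A_1\le\mathbf E_\mu\big[\gamma z^{k-1}\big]\le\big(\mathbf E_\mu z^{(k-1)\rho}\big)^{1/\rho}. \tag{4.8}$$

The arithmetic–geometric mean inequality gives $\alpha_iz_i^{n-1}\le1$. Hence $\mathbf E_\mu z^n\le n^{-1}\sum z_i=1$, and so $\mathbf E_\mu z^t\le1$ for all $0\le t\le n$. In particular $A_0\le1$.

If $k\ge3$, then

$$(k-1)\rho\le\frac{(k-1)^2}{k-2}\le k+1\le n.$$

Thus $A_1\le1$ as well.

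Let $k=2$, so that $s\rho=1+s$. Put

$$v=\frac1n\sum(\alpha_i-1)^2,\qquad\zeta_i=z_i-1=\frac{1-\alpha_i}{n-1}.$$

Then $\mathbf E_\mu\zeta=-v/(n-1)$. The numbers $\zeta_i$ lie in an interval whose length $L$ satisfies $L^2\le2nv/(n-1)^2$. Hoeffding's lemma [8] states that

$$\ln\mathbf E_\mu e^{\rho\zeta}\le\rho\,\mathbf E_\mu\zeta+\rho^2L^2/8.$$

Since $0\le z\le e^\zeta$, (4.8) gives

$$\ln A_0\le-\frac v{n-1},\qquad\ln A_1\le-\frac v{n-1}+\frac{\rho nv}{4(n-1)^2}.$$

Therefore

$$\ln\big(A_0^{1-s}A_1^s\big)\le-\frac v{n-1}\Big(1-\frac{(1+s)n}{4(n-1)}\Big)\le0.\qquad∎$$

**Proof of Theorem 4.2.** *Part 1.* We have

$$S^p=\sum\eta_iS^{p-1}\le\sum\eta_i^p+\sum\eta_i(S-\eta_i)^{p-1}.$$

By Hölder's inequality and (4.6), the last sum has expectation at most

$$a^{2-p}\Big(\mathbf E\sum_{i\ne l}\eta_i\eta_l\Big)^{p-1}\le a^p.$$

*Part 3.* Take $l=n$ in (4.7). The last sum becomes $G_{\{1,\dots,n\}}$, and Lemma 4.4 applies to every term.

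*Part 2.* If $n\le k$, the claim follows from part 3, because $\sigma(p,k)\le\binom pk\mathbf E(V_k+\beta W_k)^s$. Let $n\ge k+1$, and take $l=k$ in (4.7). Lemma 4.4 bounds the terms with $|I|<k$. If $s=0$, it bounds the last sum too.

Suppose that $0<s<1$, and let $R$ be the expectation of the last sum in (4.7), including the factor $(p)_k$. The $U_i$ are exchangeable and $x^s$ is concave. So replacing each $U_i$, $i\in I$, in the linear form $\sum_{i\in I}U_i\eta_i$ by the mean of these $U_i$ can only increase $R$. Thus

$$R\le(p)_k\,\mathbf E\sum_{|I|=k}\eta_I\Big(V_k\cdot\frac1k\sum_{i\in I}\eta_i+W_k\sum_{i\notin I}\eta_i\Big)^s. \tag{4.9}$$

Use Lemma 4.5 with $\alpha_i=na_i/a$ and $\gamma_i=c_i/c$, and put $A=a^k/k!$. By (2.1), $\mathbf E\eta_i^2\le a_ic_i$. Hence (4.5) and (4.6) give

$$\mathbf E\sum_{|I|=k}\eta_I\le AA_0,\qquad \mathbf E\sum_{|I|=k}\eta_I\cdot\frac1k\sum_{i\in I}\eta_i\le AcA_1,$$

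$$\mathbf E\sum_{|I|=k}\eta_I\sum_{i\notin I}\eta_i=(k+1)\,\mathbf E\sum_{|J|=k+1}\eta_J\le Aa.$$

Apply Hölder's inequality in (4.9), conditionally on $V_k$ and $W_k$, and then Lemma 4.5:

$$R\le(p)_kA\,\mathbf E\big[A_0^{1-s}(cA_1V_k+aW_k)^s\big]\le\binom pka^k\,\mathbf E(cV_k+aW_k)^s. \tag{4.10}$$

Since $a=\beta c$, the right side is $c^p$ times the last term of (4.4). This proves part 2.

*The last assertion.* For $p\le2$ it follows from part 1. For $p\ge2$, scale so that $\max(a^p,b)=1$. For $1\le j\le p$ we then have

$$c^p\beta^j=a^jc^{p-j}=a^{p(j-1)/(p-1)}\,b^{(p-j)/(p-1)}\le1. \tag{4.11}$$

In particular $a^kc^s\le1$. Since also $a^{k+s}\le1$, we get $a^k(cV_k+aW_k)^s\le(V_k+W_k)^s$. Thus $c^pD(p,\beta)\le D(p,1)=C(p)$. ∎

## 5. Main result. Random permutations and limited independence. Exactness of the constant.

The summands are called *negatively upper orthant dependent* if (4.1) holds for every set $I$, with $\kappa_j$ replaced by $1$.

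**Theorem 5.1.** *Let $p>1$. The best constant in (1.4), uniformly in $n$, equals $C(p)$ in each of the following classes:*

*(a) $\eta_i=x_{i,\pi(i)}$, where $(x_{il})$ is a non-negative $n\times n$ matrix and $\pi$ is a uniform random permutation;*

*(b) $\lceil p\rceil$-wise independent non-negative summands;*

*(c) negatively upper orthant dependent non-negative summands.*

*In class (a) the inequality reads*

$$\mathbf E\Big(\sum_{i=1}^nx_{i,\pi(i)}\Big)^p\le C(p)\max\Big\{\Big(\frac1n\sum_{i,l}x_{il}\Big)^p,\ \frac1n\sum_{i,l}x_{il}^p\Big\}. \tag{5.1}$$

*For $p\ge2$, equality holds for the identity matrix of order $\lceil p\rceil$. If $p\ge2$ and either $p$ is an integer or $n\le\lceil p\rceil$, then the best constant for matrices of order $n$ is $\mathbf EF_n^p$.*

**Proof.** *Upper bounds.* Classes (b) and (c) satisfy (D), since $\kappa_j\ge1$. In class (a), let $N_i$ be the number of entries in row $i$ that exceed $t_i$. For $|I|=j$, each assignment of distinct columns to the rows of $I$ has probability $1/(n)_j$. Hence

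$$\mathbf P(\eta_i>t_i,\ i\in I)\le\frac1{(n)_j}\prod_{i\in I}N_i=\kappa_j\prod_{i\in I}\mathbf P(\eta_i>t_i).$$

So Theorem 4.2 gives the constant $C(p)$ in all three classes.

If $p\ge2$ and $n\le p$, part 3 of that theorem, together with (4.11) and (4.3), gives the constant $\mathbf EF_n^p$. If $n=m$, or if $p$ is an integer and $n>p$, then $\mathbf EF_n^p=C(p)$ by (4.3).

*Lower bounds for $p\ge2$.* For the identity matrix, $S=F_n$ and $a=b=1$. This settles class (a).

For (b) and (c), let $n\ge m$ and define a variable $N$ with values in $\{0,\dots,m\}$ by

$$\mathbf P(N=l)=\binom nl n^{-l}\sum_{i=0}^{m-l}(-1)^i\binom{n-l}{i}n^{-i}.$$

The terms of the alternating sum decrease in absolute value, so these numbers are non-negative. Binomial inversion gives $\mathbf E(N)_j=(n)_jn^{-j}$ for $0\le j\le m$. The case $j=0$ shows that this is a probability law.

Let $\eta_1,\dots,\eta_n$ be the indicators of a uniformly chosen subset of size $N$. Then $\mathbf E\eta_I=n^{-|I|}$ for $|I|\le m$, and $\mathbf E\eta_I=0$ for $|I|>m$. So these variables belong to both (b) and (c), and $a=b=1$. Moreover,

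$$\mathbf ES^p=\sum_{j=1}^m\sigma(p,j)\frac{(n)_j}{n^j}\longrightarrow C(p)\qquad(n\to\infty).$$

*Lower bounds for $1<p<2$.* Take $x_{11}=n^{1/p}+1/n$, and let all other entries equal $1/n$. Only $\eta_1$ is random, so this example belongs to all three classes. We have $a\to1$ and $b\to1$, while

$$\mathbf ES^p=\mathbf E\big(1+n^{1/p}\mathbf 1_{\{\pi(1)=1\}}\big)^p\ge2.\qquad∎$$

The next proposition compares the new constant with the Bell function. In particular, it transfers the estimates of [1], [2], [14] to $C(p)$.

**Proposition 5.2.** *For integer $p\ge2$, $C(p)=B(p)$. For non-integer $p>2$,*

$$0<C(p)-B(p)<\frac1{4(\lceil p\rceil+1)}.$$

**Proof.** Let $N$ be a Poisson variable with mean $1$. Take expectations in Newton's formula with remainder, and use the identity $\mathbf E[(N)_jg(N)]=\mathbf Eg(N+j)$. By (4.2),

$$B(p)-C(p)=\mathbf Ef[0,\dots,m,m+1+N]=\binom p{m+1}\mathbf E(V_{m+1}+NW_{m+1})^{p-m-1}.$$

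The binomial coefficient vanishes for integer $p$. Otherwise it is negative, and its absolute value is at most

$$\frac{m!\,(p-m+1)(m-p)}{(m+1)!}\le\frac1{4(m+1)}.$$

For non-integer $p>2$ we have $m+1\ge4$ and $p-m-1\in(-2,-1)$. The density of $V_4$ is at most $v^3/6$, and $\mathbf P(V_4>2)=1/2$. Hence $\mathbf EV_4^{-2}\le\frac13+\frac18<1$. By Jensen's inequality, the last expectation is less than $1$. ∎

For example, $C(5/2)=\frac12+\frac16\,3^{5/2}=3.098\ldots$, whereas $B(5/2)=3.082\ldots$.

**Remark 5.3.** The order of independence in (b) cannot be lowered. Let $p>2$, let $n\ge m$ be prime, and let $g$ be a uniform random polynomial of degree at most $m-2$ over the field with $n$ elements. The indicators $\eta_i=\mathbf 1_{\{g(i)=0\}}$ are $(m-1)$-wise independent, and $a=b=1$. The zero polynomial alone gives $\mathbf ES^p\ge n^{p-m+1}\to\infty$.

## 6. Main result. The case of $n$ symmetric summands.

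In this section the $\eta_i$ are independent and symmetric, and the notation changes accordingly:

$$a_i=\mathbf E\eta_i^2,\quad b_i=\mathbf E|\eta_i|^p,\quad c_i=(b_i/a_i)^{1/(p-2)},\quad\beta c^2=a,\quad\beta c^p=b.$$

Again $a=\sum a_i$, $b=\sum b_i$ and $\beta\le n$. The supremum over $n$ was found in [18], [4], [9].

**Theorem 6.1.** *Let $n\ge1$, and let $p=4$ or $p\ge6$. For fixed $n,a,b$, the maximum of $\mathbf E|S|^p$ is attained when each $\eta_i$ takes the values $c$ and $-c$ with probability $\beta/(2n)$ each, and is $0$ otherwise.*

**Lemma 6.2.** *Let $Y_1,Y_2$ be independent and uniform on $[-1,1]$, and let $c_1,c_2>0$. For every convex function $g$,*

$$\mathbf Eg(c_1Y_1+c_2Y_2)\le\mathbf Eg\big(M_3(Y_1+Y_2)\big).$$

**Proof.** By scaling, assume $c_1=1$ and $c_2=u\le1$. Put $Z=Y_1+uY_2$ and $Z'=M_3(Y_1+Y_2)$. By symmetry, it suffices to show that

$$H(r)=\mathbf E(Z-r)_+-\mathbf E(Z'-r)_+\le0\qquad(r\ge0).$$

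The function $H''$ is the difference of the two densities. Since $2M_3\ge1+u$, it is concave on $[0,1+u]$ and non-positive to the right of this interval. Thus its signs on $[0,\infty)$ are at most $-,+,-$.

As $H'(0)=H'(\infty)=0$, the function $H'$ is first non-positive and then non-negative. Since $H(\infty)=0$, it remains to check that $H(0)\le0$.

We have $\mathbf E|Z|=(3+u^2)/6$ and $\mathbf E|Z'|=2M_3/3$. The inequality $\mathbf E|Z|\le\mathbf E|Z'|$ follows from

$$32(1+u^3)-(3+u^2)^3=(1-u)^3(5+15u+3u^2+u^3)\ge0.\qquad∎$$

**Proof of Theorem 6.1.** Let $T,T_1,T_2$ be independent copies of $(Y_1+Y_2)/2$. For $g\in C^2$,

$$\tfrac12\big(g(r+x)+g(r-x)\big)=g(r)+\tfrac12x^2\,\mathbf Eg''(r+xT). \tag{6.1}$$

For $q\ge2$ the function $y\mapsto|r+y^{1/q}|^q+|r-y^{1/q}|^q$ is concave on $[0,\infty)$; this fact underlies Hanner's inequality [5]. Indeed, its derivative is

$$(1+t)^{q-1}+\operatorname{sgn}(1-t)|1-t|^{q-1},\qquad t=|r|y^{-1/q},$$

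which is non-decreasing in $t$. It follows that

$$\mathbf E|r+xT|^{p-2}\ \text{ is a concave function of }\ |x|^{p-2}. \tag{6.2}$$

Combine (6.1) and (6.2) with Jensen's inequality for the law of $\eta_i$ weighted by $x^2$. This shows that $\mathbf E|S|^p$ does not decrease when $\eta_i$ is replaced by the symmetric variable with values $0,\pm c_i$ and variance $a_i$.

For two such variables, (6.1) gives, with $s=p-4$,

$$\mathbf E|r+\eta_1+\eta_2|^p=|r|^p+\frac{(p)_2}2\sum_{i=1}^2a_i\mathbf E|r+c_iT|^{p-2}+\frac{(p)_4}4a_1a_2\,\mathbf E|r+c_1T_1+c_2T_2|^s.$$

Replace $(a_1,b_1)$ and $(a_2,b_2)$ by their midpoint. The new scale $\bar c$ satisfies

$$\bar c^{\,s+2}=wc_1^{s+2}+(1-w)c_2^{s+2},\qquad w=\frac{a_1}{a_1+a_2}.$$

The middle term does not decrease, by (6.2). In view of (2.7) and Lemma 2.4, it remains to prove that

$$(1-\delta^2)\,\mathbf E|r+c_1T_1+c_2T_2|^s\le\mathbf E|r+\bar c(T_1+T_2)|^s. \tag{6.3}$$

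This is trivial for $s=0$, so let $s\ge2$. Two applications of Lemma 6.2 give

$$\mathbf E|r+c_1T_1+c_2T_2|^s\le\mathbf E|r+M_3(T_1+T_2)|^s\le\max(1,M_3/\bar c)^s\,\mathbf E|r+\bar c(T_1+T_2)|^s.$$

The second inequality holds because $\mathbf E|r+M(T_1+T_2)|^s$ is homogeneous of degree $s$ in $(r,M)$ and non-decreasing in both $|r|$ and $M$.

Apply Lemma 2.2 with $\theta=3$, $\rho=s+2$ and $t=3/(s-1)$. It now suffices to show that $(1-\delta^2)^2L_t^s\le1$.

If $s\ge4$, then $t\le1$, and so $L_t\le1$. If $2\le s\le4$, then $1\le t\le3$. Interpolation between $L_1=1$ and $L_3^3=1+3\delta^2$ gives

$$L_t^s\le(1+3\delta^2)^{s(t-1)/(2t)}\le e^{\delta^2s(4-s)/2}\le e^{2\delta^2}.$$

This proves (6.3) and the theorem. ∎

**Remark 6.3.** Theorem 6.1 does not extend to all $p>4$. Take $n=2$ and three-point summands with $a_1=a_2$ small and $c_{1,2}=1\pm\varepsilon$. Then

$$\mathbf E|S|^p-b=\frac{a_1a_2}{c_1^2c_2^2}\Big(\frac{(c_1+c_2)^p+|c_1-c_2|^p}2-c_1^p-c_2^p\Big).$$

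Divide this by the same quantity for the identically distributed three-point pair with the same $a,b$. The ratio is

$$1+\varepsilon^2\Big[2-\frac{2p(p-1)}{2^p-4}-\frac{(p-3)(p-4)}2\Big]+o(\varepsilon^2).$$

The bracket vanishes at $p=4$, and its derivative there is $(8\ln2-5)/3>0$. So for $p$ slightly above $4$, the unequal pair has the larger moment.

## 7. Concluding remarks.

**A.** For non-integer $p>2$, the bound $c^pD(p,\beta)$ of Theorem 4.2 is shown to be exact only at $\beta=1$. This suffices for the best constant. The exact supremum for other $\beta$ remains open, as does the best constant in (5.1) for a fixed $n>\lceil p\rceil$.

**B.** We have not solved the fixed-$n$ problem for symmetric summands when $2<p<4$ or $4<p<6$, nor for general centered summands. Remark 6.3 shows that the answer for symmetric summands cannot keep the form of Theorem 6.1 on the whole interval $4<p<6$.
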